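\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Sum of Squares Decompositions for Group-Invariant Biquadratic Forms}
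\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much symmetry forces a positive semi-definite (PSD) biquadratic form $P(\vx,\vy)$ to be a sum of squares (SOS). Invariance under all permutations of $\vx$ is known to suffice. We determine all pairs of groups $G\le O(m)$ and $H\le O(n)$ for which every PSD $(G\times H)$-invariant form is SOS. The answer depends only on the multiplicities and the real, complex or quaternionic types of the irreducible constituents. In particular, invariance under one cyclic shift of $\vx$ is enough. We also give necessary and sufficient conditions for two families of groups that couple $\vx$ and $\vy$: the subgroups of $S_m\times S_n$ that project onto both factors, and all cyclic subgroups of $S_m\times S_n$. In the first family, only the diagonal action of $S_n$ with $n\ge3$ admits a PSD invariant form that is not SOS.

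\medskip
\textbf{Keywords.} Biquadratic forms, sum-of-squares, positive semi-definiteness, permutation groups, quaternionic Hermitian forms.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A69, 20C15, 90C23.
\end{abstract}

\section{Introduction}

A sum of squares (SOS) of real polynomials is positive semi-definite (PSD), and by Hilbert's theorem \cite{Hi88} the converse fails for most degrees and numbers of variables. Since SOS decompositions can be sought by semidefinite programming, it is useful to know which structural assumptions restore the converse. Here the assumption is invariance under a group, and the polynomials are the $m\times n$ \textbf{biquadratic forms}
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l,\qquad \vx\in\R^m,\ \vy\in\R^n .
\]
For these forms, SOS means a finite sum of squares of real bilinear forms.

PSD biquadratic forms that are not SOS exist whenever $m,n\ge3$ \cite{Te39,Ch75}. Xu, Cui and Qi \cite[Theorem 4.5]{XCQ25} proved that a PSD form is SOS if it is invariant under all permutations of $\vx$ and all permutations of $\vy$. Qi, Cui and Xu \cite[Theorem 4.1]{QCX26} then removed the assumption on $\vy$. Each theorem concerns one group in each dimension. This leaves the question: \textbf{Exactly which symmetries force a PSD biquadratic form to be SOS?}

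Let $\Gamma$ be a subgroup of $O(m)\times O(n)$. A form is \textbf{$\Gamma$-invariant} if $P(g\vx,h\vy)=P(\vx,\vy)$ for all $(g,h)\in\Gamma$. We call $\Gamma$ \textbf{SOS-forcing} if every PSD $\Gamma$-invariant biquadratic form is SOS. The two theorems above say that $S_m\times S_n$ and $S_m\times\{1\}$ are SOS-forcing. We prove three classifications, each valid in all dimensions.
\begin{enumerate}
\item We determine \textbf{all SOS-forcing product groups} $G\times H$, where $G\le O(m)$ and $H\le O(n)$ are arbitrary (Theorem \ref{thm:product}). The two earlier theorems belong to the first of its three cases. As an application, the group $S_m$ in \cite{QCX26} can be replaced by a single permutation with one cycle, or with two cycles whose lengths have greatest common divisor at most two. For $n\ge4$, no other permutation works (Corollary \ref{cor:oneperm}).
\item We show that \textbf{every subgroup of $S_m\times S_n$ that projects onto both factors is SOS-forcing, except the diagonal $S_n$ with $n\ge3$} and its conjugates (Theorem \ref{thm:subdirect}).
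\item We determine \textbf{all pairs of permutations} $(\sigma,\tau)$ for which the single identity $P(\sigma\vx,\tau\vy)=P(\vx,\vy)$ forces a PSD form to be SOS (Theorem \ref{thm:cyclic}).
\end{enumerate}

Section 2 reviews the earlier work we use and splits an invariant form into blocks. Section 3 treats product groups. Section 4 treats groups that couple the two sets of variables. Section 5 contains remarks on two conjectures of \cite{XCQ25} and on what remains open.

We write $\HH$ for the quaternions, $\ii,\jj$ for two of their standard units, $A^*$ for the conjugate transpose, and $\one$ for the all ones vector. Permutations are identified with their matrices, and a fixed point counts as a cycle of length one.

\section{Invariant Biquadratic Forms}

Let $\D,\F\in\{\R,\C,\HH\}$. We regard $\D^k$ and $\F^l$ as real vector spaces, so SOS always refers to real bilinear forms. A \textbf{Hermitian form} on $\D^k$ is a function $\vx^*A\vx$ with $A=A^*\in\D^{k\times k}$.

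\begin{Def}
A biquadratic form on $\D^k\times\F^l$ has \textbf{type} $(\D^k,\F^l)$ if it is a Hermitian form in each argument when the other is fixed. The pair $(\D^k,\F^l)$ is \textbf{exact} if every PSD form of this type is SOS.
\end{Def}

\subsection{Historical Context and Known Results}

We use the closedness of the SOS cone and the following three results.
\begin{itemize}
\item[(K1)] (Terpstra \cite{Te39}, Calder\'on \cite{Ca73}.) Every PSD $2\times n$ biquadratic form is SOS.
\item[(K2)] (Choi \cite{Ch75}.) The following $3\times3$ form is PSD and not SOS:
\[
F_0=\sum_{i=1}^3x_i^2y_i^2+2(x_1^2y_2^2+x_2^2y_3^2+x_3^2y_1^2)-2\sum_{i<k}x_ix_ky_iy_k .
\]
\item[(K3)] (Woronowicz \cite{Wo76}.) Every linear map $\Phi:\C^{2\times2}\to\C^{3\times3}$ that preserves positive semi-definiteness can be written as $\Phi(X)=\sum_rA_rXA_r^*+\sum_sB_sX^\top B_s^*$.
\end{itemize}
A PSD form of type $(\C^2,\C^3)$ equals $\vy^*\Phi(\vx\vx^*)\vy$ for a map $\Phi$ as in (K3). It therefore equals $\sum_r|\vy^*A_r\vx|^2+\sum_s|\vy^*B_s\bar\vx|^2$, so $(\C^2,\C^3)$ is exact.

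Hildebrand \cite{Hi07} settled the pairs with one real member, in the dual language of separable matrices. His examples show that $(\C^2,\R^4)$ and $(\HH^2,\R^3)$ are not exact. Ge and Tang \cite{GT18} proved that the quaternionic Cauchy--Schwarz form is not SOS, which rules out $(\HH^2,\HH^2)$. We give short direct proofs of these three facts, because Section 4 needs an example with an additional symmetry and the other two follow from one calculation. We have not found the mixed pairs $(\C^2,\HH^2)$ and $(\C^2,\HH^3)$ in the literature, and we settle them below.

The use of isotypic decompositions in SOS problems is standard; see Gatermann and Parrilo \cite{GP04}. Park, Jung, Park and Youn \cite{PJPY23} study the related problem of when group-covariant positive maps of complex matrices are decomposable.

\subsection{The Block Decomposition}

Let $G\le O(m)$. Write $\R^m$ as an orthogonal sum $\bigoplus_\alpha U_\alpha^{\oplus k_\alpha}$, where the $U_\alpha$ are pairwise non-isomorphic irreducible real representations. By Schur's lemma, the algebra of $G$-endomorphisms of $U_\alpha$ is some $\D_\alpha\in\{\R,\C,\HH\}$. We call the spaces $\D_\alpha^{k_\alpha}$ the \textbf{blocks} of $G$. For example, the trivial group has the single block $\R^m$, and $S_m$ has two blocks $\R^1$ when $m\ge2$.

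\begin{Prop}\label{prop:blocks}
Let $G\le O(m)$ and $H\le O(n)$. Then $G\times H$ is SOS-forcing if and only if $(\D^k,\F^l)$ is exact for every block $\D^k$ of $G$ and every block $\F^l$ of $H$.
\end{Prop}

\begin{proof}
The matrices commuting with $G$ form the algebra $\bigoplus_\alpha\D_\alpha^{k_\alpha\times k_\alpha}$, in which transposition becomes conjugate transposition. Choose an orthonormal $\D_\alpha$-basis of $U_\alpha$, of size $d_\alpha$. This identifies $\vx$ with a family of vectors $\vx_{\alpha r}\in\D_\alpha^{k_\alpha}$, $1\le r\le d_\alpha$. The $G$-invariant quadratic forms are then exactly the sums $\sum_{\alpha,r}\vx_{\alpha r}^*A_\alpha\vx_{\alpha r}$ with $A_\alpha=A_\alpha^*$. Choose coordinates $\vy_{\beta s}\in\F_\beta^{l_\beta}$ for $H$ in the same way.

The space of $(G\times H)$-invariant biquadratic forms is the tensor product of the two spaces of invariant quadratic forms. Its elements are therefore the sums
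\begin{equation}\label{eq:blocks}
P(\vx,\vy)=\sum_{\alpha,\beta}\sum_{r,s}P_{\alpha\beta}(\vx_{\alpha r},\vy_{\beta s}),
\end{equation}
where $P_{\alpha\beta}$ is an arbitrary form of type $(\D_\alpha^{k_\alpha},\F_\beta^{l_\beta})$. Each $P_{\alpha\beta}$ is a restriction of $P$. Hence $P$ is PSD if and only if all $P_{\alpha\beta}$ are PSD, and the same holds for SOS.
\end{proof}

\begin{Lem}\label{lem:mono}
Let $\D\subseteq\D'$ and $k\le k'$. If $(\D'^{\,k'},\F^l)$ is exact, then so is $(\D^k,\F^l)$.
\end{Lem}

\begin{proof}
Write a PSD form of type $(\D^k,\F^l)$ as $\vx^*A(\vy)\vx$. For each $\vy$, the matrix $A(\vy)$ factors as $B^*B$, so it is also PSD over $\D'$. Padded with zeros, it defines a PSD form of type $(\D'^{\,k'},\F^l)$. This form is SOS, and it restricts to the given one.
\end{proof}

\section{Biquadratic Forms with Independent Symmetries}

By Proposition \ref{prop:blocks}, we have to list the exact pairs.

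\subsection{An Exact Pair of Mixed Type}

The next proof adapts a reduction that Hildebrand \cite[Section 3]{Hi07} uses when one member of the pair is real.

\begin{Prop}\label{prop:C2H2}
The pair $(\C^2,\HH^2)$ is exact.
\end{Prop}

\begin{proof}
Let $P=\vy^*\Phi(\vx\vx^*)\vy$ be PSD, where $\Phi$ is a real-linear map from complex to quaternionic Hermitian $2\times2$ matrices. Since the SOS cone is closed, we may add $\varepsilon\|\vx\|^2\|\vy\|^2$ and assume that $\Phi(I)\succ0$. After the substitution $\vy\mapsto\Phi(I)^{-1/2}\vy$, we have $\Phi(I)=I$. The image of $\Phi$ is then spanned by $I$ and at most three traceless matrices.

The quaternionic unitary group $Sp(2)$ acts by conjugation on the five-dimensional space of traceless Hermitian matrices as the full group $SO(5)$. This action is transitive on three-dimensional subspaces, and the traceless complex Hermitian matrices form such a subspace. After a unitary substitution in $\vy$, all values of $\Phi$ are therefore complex matrices.

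Write $\vy=\vy'+\vy''\jj$ with $\vy',\vy''\in\C^2$. Since $c\jj=\jj\bar c$ for $c\in\C$, the cross terms cancel and
\[
P(\vx,\vy)=P(\vx,\vy')+P(\vx,\vy'').
\]
Both summands are PSD of type $(\C^2,\C^2)$. They are SOS by (K3) and Lemma \ref{lem:mono}.
\end{proof}

\subsection{Four PSD Forms That Are Not SOS}

In the three proofs below, $f$ is a real bilinear form whose square is bounded above by the form under study. Every term of an SOS decomposition has this property.

\begin{Prop}\label{prop:F1}
For $\vz\in\C^2$ and $\vu,\vv\in\R^2$, let
\[
F_1(\vz;\vu,\vv)=A|z_1|^2+C|z_2|^2-2\re(B\bar z_1z_2),
\]
where
\[
A=u_1^2+u_2^2+v_1^2,\qquad C=u_1^2+v_1^2+v_2^2,\qquad B=2u_1v_1+\ii(u_1v_2+u_2v_1).
\]
Then $F_1$ is a PSD form of type $(\C^2,\R^4)$ that is not SOS. It is invariant under $(z_2,\vv)\mapsto(-z_2,-\vv)$.
\end{Prop}

\begin{proof}
The invariance is clear. The form is PSD because $A,C\ge0$ and
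\[
AC-|B|^2=(u_1^2-v_1^2)^2+(u_1u_2-v_1v_2)^2+u_2^2v_2^2 .
\]
Write $f=\re(z_1p+z_2q)$, where $p=p_1u_1+p_2u_2+p_3v_1+p_4v_2$ has complex coefficients, and likewise $q$. Multiplying $\vz$ by a unit scalar does not change $F_1$, so $|z_1p+z_2q|^2\le F_1$. In particular $|p|^2\le A$ and $|q|^2\le C$, which gives $p_4=q_2=0$.

Take $\vu=(1,t)$ and $\vv=\epsilon\vu$ with $\epsilon=\pm1$. Then $A=C=2+t^2$ and $B=2\epsilon(1+\ii t)$. At $\vz=(B,A)$ we have $F_1=At^4$. Hence, as $t\to0$,
\[
2\epsilon(1+\ii t)(p_1+\epsilon p_3+p_2t)+(2+t^2)(q_1+\epsilon q_3+\epsilon q_4t)=O(t^2).
\]
The coefficient of $t$ is $2\ii p_3+2\epsilon(\ii p_1+p_2+q_4)$. It vanishes for both signs, so $p_3=0$. Thus every $f$ vanishes at $\vz=(1,0)$, $\vu=0$, $\vv=(1,0)$, whereas $F_1=1$ there.
\end{proof}

\begin{Prop}\label{prop:F23}
For $\vx,\vw\in\HH^2$ and $\vy\in\R^3$, let $\ell(\vy)=(y_1+\ii y_3,\ y_2+\jj y_3)^\top$ and
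\[
F_2(\vx,\vw)=\|\vx\|^2\|\vw\|^2-|\vx^*\vw|^2,\qquad F_3(\vx,\vy)=F_2(\vx,\ell(\vy)).
\]
These are PSD forms of types $(\HH^2,\HH^2)$ and $(\HH^2,\R^3)$, and neither is SOS.
\end{Prop}

\begin{proof}
The types follow from $|\vx^*\vw|^2=\vx^*\vw\vw^*\vx=\vw^*\vx\vx^*\vw$, and nonnegativity is the Cauchy--Schwarz inequality. It suffices to show that $F_3$ is not SOS.

Write $f=\re(a(\vy)x_1+b(\vy)x_2)$, where $a=\sum_ra_ry_r$ and $b=\sum_rb_ry_r$ have quaternionic coefficients. The form $F_3$, and hence $f$, vanishes at $\vx=\ell(\vy)q$ for all $q\in\HH$. Therefore
\[
a(\vy)(y_1+\ii y_3)+b(\vy)(y_2+\jj y_3)=0 .
\]
The coefficients of $y_1^2$, $y_2^2$, $y_1y_2$, $y_1y_3$ and $y_2y_3$ give
\[
a_1=b_2=0,\qquad b_1=-a_2,\qquad a_3=a_2\jj,\qquad b_3=-a_2\ii .
\]
The coefficient of $y_3^2$ is then $a_2(\jj\ii-\ii\jj)$, so $a_2=0$. Hence $f=0$, whereas $F_3\ne0$.
\end{proof}

For the last form, let $\Sigma_1,\Sigma_2,\Sigma_3\in\C^{2\times2}$ be the Pauli matrices. They are Hermitian, they anticommute, and their squares equal $I$. Put $h_r(\vz)=\vz^*\Sigma_r\vz\in\R$. The identity $2\vz\vz^*=\|\vz\|^2I+\sum_rh_r(\vz)\Sigma_r$ gives
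\begin{equation}\label{eq:hopf}
\sum_{r=1}^3h_r(\vz)\Sigma_r\vz=\|\vz\|^2\vz,\qquad \sum_{r=1}^3h_r(\vz)^2=\|\vz\|^4 .
\end{equation}

\begin{Prop}\label{prop:F4}
Let $\lambda_1=h_1+\ii h_3/\sqrt2$ and $\lambda_2=h_2+\jj h_3/\sqrt2$. Then
\[
F_4(\vz,\vy)=\|\vz\|^2\|\vy\|^2-2\re\bigl(\bar y_1\lambda_1(\vz)y_3+\bar y_2\lambda_2(\vz)y_3\bigr)
\]
is a PSD form of type $(\C^2,\HH^3)$ that is not SOS.
\end{Prop}

\begin{proof}
By \eqref{eq:hopf} we have $|\lambda_1|^2+|\lambda_2|^2=\|\vz\|^4$, so
\[
\|\vz\|^2F_4=\bigl|\|\vz\|^2y_1-\lambda_1y_3\bigr|^2+\bigl|\|\vz\|^2y_2-\lambda_2y_3\bigr|^2 .
\]
Thus $F_4$ is PSD and vanishes at $\vy=(\lambda_1,\lambda_2,\|\vz\|^2)^\top q$ for all $q\in\HH$. Write
\[
f=\re\bigl(c_1(\vz)y_1+c_2(\vz)y_2-c(\vz)y_3\bigr)
\]
with real-linear maps $c_1,c_2,c:\C^2\to\HH$, and put $c_3=(c_1\ii+c_2\jj)/\sqrt2$. The zeros of $F_4$ give $\sum_rc_r(\vz)h_r(\vz)=c(\vz)\|\vz\|^2$. By \eqref{eq:hopf}, this reads
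\[
\sum_{r=1}^3\bigl(c_r(\vz)-c(\Sigma_r\vz)\bigr)h_r(\vz)=0 .
\]
At an eigenvector of $\Sigma_r$ we have $h_r=\pm\|\vz\|^2$, and the other two $h_s$ vanish. These eigenvectors span $\C^2$ over $\R$. Hence $c_r(\vz)=c(\Sigma_r\vz)$ for all $\vz$ and $r$.

Evaluating the definition of $c_3$ at $\Sigma_3\vz$ now gives $\sqrt2\,c=(T_1+T_2)c$, where
\[
(T_1c)(\vz)=c(\Sigma_1\Sigma_3\vz)\,\ii,\qquad (T_2c)(\vz)=c(\Sigma_2\Sigma_3\vz)\,\jj .
\]
The matrices $\Sigma_1\Sigma_3$ and $\Sigma_2\Sigma_3$ anticommute and have square $-I$, and $\ii,\jj$ satisfy the same relations. So $T_1$ and $T_2$ are commuting involutions, and the eigenvalues of $T_1+T_2$ lie in $\{-2,0,2\}$. It follows that $c=0$. Hence $f=0$, whereas $F_4\ne0$.
\end{proof}

\subsection{Classification of the SOS-Forcing Product Groups}

We can now prove the main theorem.

\begin{Thm}\label{thm:product}
Let $G\le O(m)$ and $H\le O(n)$. Every PSD $(G\times H)$-invariant biquadratic form is SOS if and only if each pair consisting of a block of $G$ and a block of $H$ satisfies one of the following conditions:
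\begin{enumerate}
\item[(i)] one of the two blocks is $\R^1$, $\C^1$ or $\HH^1$;
\item[(ii)] one of the two blocks is $\R^2$;
\item[(iii)] one of the two blocks is $\C^2$, and the other is $\R^3$, $\C^2$, $\C^3$ or $\HH^2$.
\end{enumerate}
\end{Thm}

\begin{proof}
By Proposition \ref{prop:blocks}, we must show that these are precisely the exact pairs. In case (i), up to the order of the arguments, a PSD form is $|x|^2q(\vy)$ with $q$ a PSD quadratic form, so it is SOS. Case (ii) is (K1). Case (iii) follows from (K3), Lemma \ref{lem:mono} and Proposition \ref{prop:C2H2}.

Conversely, let $(\D^k,\F^l)$ satisfy none of the conditions, with $k\le l$. Then $k\ge2$ and neither block is $\R^2$. By Lemma \ref{lem:mono}, applied to each argument, it is enough to find a smaller pair that is not exact.
\begin{itemize}
\item If $k\ge3$, take $(\R^3,\R^3)$ and the form $F_0$.
\item If $\D^k=\C^2$, then $l\ge4$ or $\F^l=\HH^3$. Take $(\C^2,\R^4)$ and $F_1$, or $(\C^2,\HH^3)$ and $F_4$.
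\item If $\D^k=\HH^2$, then $l\ge3$ or $\F^l=\HH^2$. Take $(\HH^2,\R^3)$ and $F_3$, or $(\HH^2,\HH^2)$ and $F_2$.
\end{itemize}
These cases exhaust the possibilities.
\end{proof}

Every kind of block occurs for permutation groups. On $k$ copies of its regular action, the cyclic group of order three has a block $\C^k$, and the quaternion group of order eight has a block $\HH^k$.

\subsection{Illustrative Special Cases}

Taking $H$ trivial gives the exact range of validity of the theorem of \cite{QCX26}.

\begin{Cor}\label{cor:onesided}
For $n\ge4$, the group $G\times\{1\}$ is SOS-forcing if and only if every block of $G$ is $\R^1$, $\C^1$, $\HH^1$ or $\R^2$. For $n=3$, the same holds with $\C^2$ added to the list. In particular, $G\times\{1\}$ is SOS-forcing for all $n$ if $G\le S_m$ is doubly transitive, or is transitive and abelian.
\end{Cor}

\begin{proof}
Apply Theorem \ref{thm:product} with the single block $\R^n$. The permutation representations in the last sentence are multiplicity-free, so (i) applies to them.
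\end{proof}

For $\sigma\in S_m$, let $a_e$ be the number of cycles whose length is divisible by $e$. Each primitive $e$-th root of unity is an eigenvalue of $\sigma$ with multiplicity $a_e$. Omitting zero exponents and repetitions, the blocks of $\langle\sigma\rangle$ are therefore
\begin{equation}\label{eq:cycblocks}
\R^{a_1},\qquad \R^{a_2},\qquad \C^{a_e}\quad(e\ge3),
\end{equation}
and $a_e\le a_1$ for all $e$.

\begin{Cor}\label{cor:oneperm}
For $n=3$, the group $\langle\sigma\rangle\times\{1\}$ is SOS-forcing if and only if $\sigma$ has at most two cycles. For $n\ge4$, it is SOS-forcing if and only if $\sigma$ has one cycle, or has two cycles whose lengths have greatest common divisor at most two.
\end{Cor}

\begin{proof}
Combine \eqref{eq:cycblocks} with Corollary \ref{cor:onesided}.
\end{proof}

For example, when $m=6$ and $n\ge4$, invariance under $(1\,2)(3\,4\,5\,6)$ suffices, while invariance under $(1\,2\,3)(4\,5\,6)$ does not. The forms invariant under a cyclic shift of $\vx$ have $(\lfloor m/2\rfloor+1)\,n(n+1)/2$ free coefficients. The classes in \cite{XCQ25} and \cite{QCX26} have $4$ and $n(n+1)$, respectively.

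\section{Biquadratic Forms with Coupled Symmetries}

We turn to subgroups of $S_m\times S_n$ that need not be products. Two observations will be used repeatedly. First, a group containing an SOS-forcing group is SOS-forcing. Second, if $F$ is PSD and not SOS, and $\pi,\pi'$ are surjective linear maps, then the \textbf{pullback} $F(\pi\vx,\pi'\vy)$ is PSD and not SOS. Indeed, $F$ is recovered by substituting right inverses of $\pi$ and $\pi'$.

\subsection{Simultaneous Permutations Do Not Suffice}

Symmetric quartic forms that are PSD and not SOS exist exactly when there are at least four variables; see \cite{GKR16}. The biquadratic counterpart appears already for $n=3$. We use the distance to a space of matrices with no element of rank one, a classical device in this subject \cite{Te39,Se83}.

\begin{Prop}\label{prop:diag}
For every $n\ge3$, the diagonal group $\{(g,g):g\in S_n\}$ is not SOS-forcing.
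\end{Prop}

\begin{proof}
Let $\K$ be the space of real $n\times n$ matrices
\[
Z=c(I+\one\one^\top)+D+K,
\]
where $c\in\R$, $D$ is diagonal with trace zero, and $K$ is skew-symmetric with $K\one=0$. This space is invariant under $Z\mapsto gZg^\top$ for $g\in S_n$.

Suppose that $Z=\vx\vy^\top\in\K$ with $\vx,\vy\ne0$. Since $Z\one=Z^\top\one$, we have $(\one^\top\vy)\vx=(\one^\top\vx)\vy$. There are two cases.
\begin{itemize}
\item The vectors are parallel. After scaling $Z$, we have $\vy=\vx$ and $K=0$. The trace gives $\|\vx\|^2=2cn$, so $c>0$. Also $x_ix_k=c$ for all $i\ne k$. As $n\ge3$, this forces $x_i^2=c$ for all $i$, which contradicts the trace.
\item We have $\one^\top\vx=\one^\top\vy=0$. Then $0=Z\one=c(n+1)\one+D\one$, so $c=0$ and $D=0$. But a skew-symmetric matrix cannot have rank one.
\end{itemize}
So $\K$ contains no matrix of rank one. In the Frobenius norm, the minimum $\varepsilon$ of $\dist(\vx\vy^\top,\K)^2$ over unit vectors $\vx,\vy$ is therefore positive. Put
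\[
Q(Z)=\dist(Z,\K)^2-\varepsilon\|Z\|^2,\qquad P(\vx,\vy)=Q(\vx\vy^\top).
\]
Then $P$ is PSD and invariant under the diagonal group.

Let $\wedge^2Z$ be the matrix of $2\times2$ minors of $Z$. We next find nonzero $Z_1,Z_2,Z_3\in\K$ with
\begin{equation}\label{eq:minors}
\sum_{r=1}^3\sum_{g\in S_n}\wedge^2(gZ_rg^\top)=0 .
\end{equation}
With $U=\one^\perp$, we have $\wedge^2\R^n=(\one\wedge U)\oplus\wedge^2U$. The summands are the absolutely irreducible representations of $S_n$ with the distinct partitions $[n-1,1]$ and $[n-2,1,1]$. By Schur's lemma, the left side of \eqref{eq:minors} acts as a scalar on each of them. So it suffices that the traces of the two diagonal blocks of $\sum_r\wedge^2Z_r$ vanish.

In an orthonormal basis beginning with $\one/\sqrt n$, write $Z=\left(\begin{smallmatrix}\zeta&\vu^\top\\ \vv&W\end{smallmatrix}\right)$. The two traces for $\wedge^2Z$ are
\[
\theta(Z)=\Bigl(\zeta\tr W-\vu^\top\vv,\ \ \tfrac12\bigl((\tr W)^2-\tr(W^2)\bigr)\Bigr).
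\]
For $Z=D$ we have $\zeta=\tr W=0$, $\vu=\vv$, $\|\vu\|^2=\|D\|^2/n$ and $\tr(W^2)=(1-2/n)\|D\|^2$. Take $Z_1=I+\one\one^\top$, take $Z_2=D$ with $\|D\|^2=n(n^2-1)$, and take $Z_3=K$ with $\|K\|^2=n(n-1)(n-2)$. With $\kappa=(n-1)(n-2)/2$, we obtain
\[
\theta(Z_1)=(n^2-1,\ \kappa),\qquad \theta(Z_2)=(1-n^2,\ -(n+1)\kappa),\qquad \theta(Z_3)=(0,\ n\kappa).
\]
These add up to zero, which proves \eqref{eq:minors}.

Finally, suppose that $P=\sum_sf_s(\vx\vy^\top)^2$ with linear forms $f_s$. The quadratic form $Q-\sum_sf_s^2$ vanishes on all matrices of rank one, so it is a linear combination of $2\times2$ minors. By \eqref{eq:minors}, $\sum_{r,g}Q(gZ_rg^\top)\ge0$. This is impossible, because $Q$ is negative on $\K\setminus\{0\}$.
\end{proof}

\subsection{Groups That Project onto Both Factors}

Suppose that every permutation of either set of variables can be compensated by some permutation of the other set. Proposition \ref{prop:diag} turns out to be the only obstruction.

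\begin{Thm}\label{thm:subdirect}
Let $\Gamma\le S_m\times S_n$ project onto both factors. Then $\Gamma$ fails to be SOS-forcing if and only if $m=n\ge3$ and $\Gamma=\{(g,\rho g\rho^{-1}):g\in S_n\}$ for some $\rho\in S_n$.
\end{Thm}

\begin{proof}
The listed groups fail by Proposition \ref{prop:diag}, after relabelling $\vy$. Let $\Gamma$ be any other group as in the statement. By (K1), we may assume that $m,n\ge3$.

The group $N=\{g:(g,1)\in\Gamma\}$ is normal in $S_m$. If it is nontrivial, it contains the cyclic group $A_3$ when $m=3$, the transitive Klein group when $m=4$, and the doubly transitive group $A_m$ when $m\ge5$. Then $\Gamma$ is SOS-forcing by Corollary \ref{cor:onesided}. The same argument applies to the second factor. Otherwise $\Gamma$ is the graph of an isomorphism $\phi:S_m\to S_n$ that is not inner. Hence $m=n=6$, and $\phi$ sends transpositions to involutions without fixed points.

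Write $\vx=s\one+\vu$ and $\vy=t\one+\vv$ with $\vu,\vv\perp\one$. We label the irreducible representations of $S_6$ by partitions. Twisting by $\phi$ sends $[5,1]$ to $[2,2,2]$ and fixes $[4,2]$. So the quadratic forms in $\vx$ and those in $\vy$ decompose under $\Gamma$ as
\[
2[6]+2[5,1]+[4,2]\qquad\text{and}\qquad 2[6]+2[2,2,2]+[4,2].
\]
The space of invariant biquadratic forms thus has dimension $2\cdot2+1=5$. By the branching rule, the space containing $\vu\otimes\vv$ is
\[
[5,1]\otimes[2,2,2]=[2,2,1,1]+[3,2,1],
\]
with summands of dimensions $9$ and $16$. Let $R_9$ and $R_{16}$ be the squared norms of the two components of $\vu\otimes\vv$. Then $R_9+R_{16}=\|\vu\|^2\|\vv\|^2$, and the five forms
\begin{equation}\label{eq:five}
s^2t^2,\qquad s^2\|\vv\|^2,\qquad t^2\|\vu\|^2,\qquad R_9,\qquad R_{16}
\end{equation}
are invariant and SOS. We claim that each is nonzero at some point where the other four vanish. This is clear for the first three. For the last two, it suffices to find a zero of each with $\vu,\vv\ne0$ and to set $s=t=0$.

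Each of the ten Sylow $3$-subgroups $T$ of $S_6$ has two orbits of size three. Let $\vu_T$ equal $1$ on one orbit of $T$ and $-1$ on the other. Define $\vv_T$ in the same way from $\phi(T)$. The group permutes the tensors $\vu_T\otimes\vv_T$ up to sign. Their span is a nonzero subrepresentation of dimension at most ten, so it is the summand of dimension nine. In particular, $R_{16}(\vu_T,\vv_T)=0$.

Now take $\vu=(1,1,1,1,-2,-2)^\top$, and take a nonzero $\vv\perp\one$ fixed by $h=\phi((5\,6))$. If $5$ and $6$ lie in different orbits of $T$, then $\vu\perp\vu_T$. Otherwise $(5\,6)$ normalizes $T$, so $h$ normalizes $\phi(T)$. An involution without fixed points cannot preserve a set of size three. Hence $h\vv_T=-\vv_T$, and $\vv\perp\vv_T$. Thus $\vu\otimes\vv$ is orthogonal to all ten tensors, and $R_9(\vu,\vv)=0$.

This proves the claim. Consequently the forms \eqref{eq:five} are a basis of the invariant forms, and a PSD form has nonnegative coordinates in this basis. It is therefore SOS.
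\end{proof}

\subsection{Invariance under a Single Pair of Permutations}

We need one more positive result. The pair $(\C^2,\C^l)$ is not exact for $l\ge4$, but one sign symmetry restores the conclusion of Woronowicz's theorem in every dimension.

\begin{Prop}\label{prop:sign}
Let $P(\vz;\vu,v)$, with $\vz\in\C^2$, $\vu\in\C^l$ and $v\in\C$, be a PSD form of type $(\C^2,\C^{l+1})$. If $P$ is invariant under $(z_2,v)\mapsto(-z_2,-v)$, then $P$ is SOS.
\end{Prop}

\begin{proof}
By the sign symmetry,
\[
P=|z_1|^2\,\vu^*A_1\vu+|z_2|^2\,\vu^*A_2\vu+P',
\]
where $A_1,A_2\succeq0$ and every monomial of $P'$ contains $v$ or $\bar v$.

Suppose that $P$ is not SOS. Then some linear functional $L$ on the real biquadratic forms is nonnegative on squares and has $L(P)<0$. Adding a small multiple of a Gaussian integral makes $L$ positive on nonzero squares. By averaging, we may also assume that $L$ is invariant under the sign symmetry, under multiplication of $\vz$ by unit scalars, and under multiplication of $(\vu,v)$ by unit scalars. Extend $L$ complex-linearly, and entrywise to vectors and matrices.

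Let $g$ be a monomial of degree two in $(\vz,\bar\vz)$ and degree one in $(v,\bar v)$. By invariance, the vector $L(g\vu)\in\C^l$ is zero unless $g=z_1\bar z_2\bar v$ or $g=\bar z_1z_2\bar v$. So these vectors span a complex subspace $E$ with $\dim E\le2$. Let $F$ be a real biquadratic form in which every monomial contains $v$ or $\bar v$. The part of $F$ that depends on $\vu$ is a sum of terms $\re(g\,\vw^*\vu)$ with constant vectors $\vw$. Hence, for every complex-linear projection $\Pi$ onto $E$,
\begin{equation}\label{eq:proj}
L\bigl(F(\vz;\Pi\vu,v)\bigr)=L(F).
\end{equation}

For $i=1,2$, the matrix $M_i=L(|z_i|^2\vu\vu^*)$ is positive definite. Let $O_i$ be the orthogonal projection onto $M_i^{-1/2}E$. Then $\Pi_i=M_i^{1/2}O_iM_i^{-1/2}$ is a projection onto $E$, and
\begin{equation}\label{eq:short}
\Pi_iM_i\Pi_i^*=M_i^{1/2}O_iM_i^{1/2}\preceq M_i .
\end{equation}

Since $\dim(E\oplus\C)\le3$, (K3) and Lemma \ref{lem:mono} give real bilinear forms $f_r$ with $P=\sum_rf_r^2$ whenever $\vu\in E$. Write $f_r=f_{r1}(z_1,\vu)+f_{r2}(z_2,\vu)+f_{r0}(\vz,v)$. Comparing terms, we find that for $\vu\in E$,
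\begin{equation}\label{eq:compare}
\sum_rf_{ri}^2=|z_i|^2\,\vu^*A_i\vu\quad(i=1,2),\qquad \sum_rf_{r0}\,(f_{r0}+2f_{r1}+2f_{r2})=P'.
\end{equation}
Now expand the SOS form
\[
\widetilde P=\sum_r\bigl(f_{r1}(z_1,\Pi_1\vu)+f_{r2}(z_2,\Pi_2\vu)+f_{r0}(\vz,v)\bigr)^2
\]
and apply $L$. The products $f_{r1}f_{r2}$ are odd under the sign symmetry, so they contribute zero. In the terms containing $f_{r0}$, we may replace $\Pi_2$ by $\Pi_1$, by \eqref{eq:proj}. By \eqref{eq:compare} and \eqref{eq:proj}, these terms then contribute $L(P'(\vz;\Pi_1\vu,v))=L(P')$. Using \eqref{eq:short}, we conclude that
\[
0\le L(\widetilde P)=\sum_{i=1}^2\tr(A_i\Pi_iM_i\Pi_i^*)+L(P')\le\sum_{i=1}^2\tr(A_iM_i)+L(P')=L(P)<0,
\]
a contradiction.
\end{proof}

In the next theorem, the assumption $a\le b$ only fixes the roles of $\vx$ and $\vy$.

\begin{Thm}\label{thm:cyclic}
Let $\sigma\in S_m$ have $a$ cycles and let $\tau\in S_n$ have $b$ cycles, with $a\le b$. Let $d$ be the greatest common divisor of their orders. Every PSD biquadratic form satisfying $P(\sigma\vx,\tau\vy)=P(\vx,\vy)$ is SOS if and only if one of the following holds:
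\begin{enumerate}
\item[(i)] $d=1$ and $a=1$;
\item[(ii)] $d=1$, $a=2$, and either $b\le3$ or the two cycle lengths of $\sigma$ have greatest common divisor at most two;
\item[(iii)] $d=2$, $a=1$, and either $m\le4$ or $\tau$ has exactly one cycle of even length.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $\Gamma=\langle(\sigma,\tau)\rangle$. Raising the generator to the order of $\tau$, and to the order of $\sigma$, shows that $\Gamma$ contains $\Gamma_0=\langle\sigma^d\rangle\times\langle\tau^d\rangle$.

\emph{Case 1: $d=1$.} Here $\Gamma=\Gamma_0$, and we apply Theorem \ref{thm:product} to the blocks \eqref{eq:cycblocks}. If $a\ge3$, the pair $(\R^a,\R^b)$ is not exact. If $a=1$, all pairs are exact. Let $a=2$. Only a block $\C^2$ of $\langle\sigma\rangle$ can belong to a pair that is not exact. Such a block occurs precisely when the two cycle lengths have a common divisor $e\ge3$. It forms exact pairs with all blocks of $\langle\tau\rangle$ precisely when $b\le3$.

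\emph{Case 2: $d\ge3$.} Some prime power $e\ge3$ divides $d$, so each of $\sigma$ and $\tau$ has a cycle of length divisible by $e$. Sum the coordinates along such a cycle over the residue classes modulo $e$. This gives surjections $\R^m\to\R^e$ and $\R^n\to\R^e$ that carry $\sigma$ and $\tau$ to the same cyclic shift. The pullback of the $e\times e$ form of Proposition \ref{prop:diag} shows that $\Gamma$ is not SOS-forcing.

\emph{Case 3: $d=2$ and $a\ge2$.} Each permutation has the eigenvalue $1$ at least twice and the eigenvalue $-1$ at least once. So there are surjections onto $\R^3$ that carry both to $\diag(1,1,-1)$. The form $F_0$ is invariant under $(x_3,y_3)\mapsto(-x_3,-y_3)$. Its pullback shows that $\Gamma$ is not SOS-forcing.

\emph{Case 4: $d=2$ and $a=1$.} Now $\sigma^2$ has two cycles of length $m/2$, so each block of $\langle\sigma^2\rangle$ is $\R^2$ or $\C^2$. If $m\le4$, only $\R^2$ occurs, and $\Gamma_0$ is already SOS-forcing. Let $m\ge6$, so that $\C^2$ occurs.

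For a cyclic group, all $d_\alpha$ in the proof of Proposition \ref{prop:blocks} equal one. The blocks of $\langle\sigma^2\rangle$ and $\langle\tau^2\rangle$ are thus the isotypic components themselves, and $\sigma$ and $\tau$ preserve them. On a block $\C^2$, the matrix $\sigma^2$ is a non-real scalar $\lambda^2$. Since the eigenvalues of $\sigma$ are simple, $\sigma$ acts there as $\lambda\diag(1,-1)$ in suitable coordinates $\vz$.

Suppose that $\tau$ has at least two cycles of even length. Then some surjection $\R^n\to\R^4$ carries $\tau$ to $\diag(1,1,-1,-1)$. Pull back $F_1$ by this map and by the projection of $\R^m$ onto a block $\C^2$. By Proposition \ref{prop:F1}, the result is $\Gamma$-invariant, PSD and not SOS.

Suppose finally that $\tau$ has exactly one cycle of even length. Then every eigenvalue of $\tau$ of even multiplicative order is simple. Let $P$ be PSD and $\Gamma$-invariant, and decompose it as in \eqref{eq:blocks} for the group $\Gamma_0$. Each $P_{\alpha\beta}$ is PSD and $\Gamma$-invariant. It is SOS by (K1) if its $\vx$-block is $\R^2$. The same holds if its $\vy$-block is $\ker(\tau^2+I)$, because that space has real dimension at most two.

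In the remaining cases, the $\vx$-block is $\C^2$, and $\tau^2$ acts on the $\vy$-block as $1$ or as a non-real scalar. The eigenvalues of $\tau$ on this block lie in a set $\{\mu,-\mu\}$. We may choose $\mu$ so that $-\mu$ has even order, and then $-\mu$ has multiplicity at most one. Hence $\tau$ acts as $\mu I$ or as $\mu\diag(1,\dots,1,-1)$, with $\mu=1$ for the real block. In the first case, append an unused coordinate to reach the second. If the block is real, extend $P_{\alpha\beta}$ to complex $\vy$ as in Lemma \ref{lem:mono}; this keeps the same Hermitian matrix and hence the invariance. The unit scalars $\lambda$ and $\mu$ do not affect Hermitian forms, so Proposition \ref{prop:sign} applies. Thus every $P_{\alpha\beta}$ is SOS, and so is $P$.
\end{proof}

For instance, let $\sigma$ and $\tau$ be the cyclic shifts of $\vx$ and $\vy$. Invariance under the simultaneous shift forces a PSD form to be SOS if and only if $\gcd(m,n)\le2$.

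\section{Further Remarks}

Theorem \ref{thm:product} turns the sufficient conditions of \cite{XCQ25,QCX26} into a necessary and sufficient one for independent symmetries. The decomposition \eqref{eq:blocks} also explains the tetrahedron found in \cite{XCQ25}. If both representations are multiplicity-free, the invariant PSD cone is simplicial. It is generated by the forms $\|\vx_\alpha\|^2\|\vy_\beta\|^2$, where $\vx_\alpha$ and $\vy_\beta$ are the isotypic components. For $S_m\times S_n$ there are four generators.

Two conjectures of \cite{XCQ25} concern conditions on the tensor entries, and both can be answered from classical results. Conjecture 3.1 there, that symmetric M-biquadratic tensors are SOS, is false. The symmetric tensor of $F_0$ has nonpositive off-diagonal entries, so it equals $2\mathcal I-\mathcal B$ with $\mathcal I$ the M-identity tensor and $\mathcal B$ nonnegative. Since $F_0$ is PSD, every M-eigenvalue of $\mathcal B$ is at most $2$, so this is an M-tensor. Conjecture 3.2, that symmetric $\mathrm B_0$-biquadratic tensors are SOS, is true. For such a tensor, each row mean of the symmetric matrix $M_{(i,j),(k,l)}=a_{ijkl}$ is nonnegative and at least as large as every off-diagonal entry of the row. For $M+\varepsilon I$ with $\varepsilon>0$, these inequalities are strict, so all its principal minors are positive by a theorem of Pe\~na \cite{Pe01}. Hence $M\succeq0$, and the form is SOS.

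We have not classified all subgroups of $S_m\times S_n$. Theorems \ref{thm:subdirect} and \ref{thm:cyclic} show that the answer cannot be read from the largest product subgroup. For example, that subgroup is trivial for both the diagonal $S_6$ and its twist by an outer automorphism, yet only the second is SOS-forcing. Abelian subgroups with several generators are a natural next case.

\end{document}
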